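# Statistical-Dimension Guarantees for Single-Index Learning with Conic Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

A Gaussian single-index model in $n$ dimensions with generative exponent $k\ge3$ can be learned in polynomial time from about $n^{k/2}$ samples, and there is strong evidence that this exponent is optimal. We ask when prior information on the hidden direction allows $n$ to be replaced by the effective dimension of the prior. For sparsity it does not, since the exponent doubles. We show that it does for every convex cone defined by a linear program. If the cone has statistical dimension $\delta$ and the program has size $m$, a polynomial-time algorithm learns the direction from $O((\delta\log m)^{k/2})$ samples. The bound extends to second-order and exponential cone programs after a data-independent preprocessing step, and it has an analogue for tensor PCA. The proof rests on a structure theorem: every unit vector of such a cone either has a large component in one fixed subspace of dimension $O(\delta)$, or has overlap $\Omega((\delta\log m)^{-1/4})$ with one of $O(m)$ fixed vectors. We also prove that the description of the cone is needed. With access only to $Q$ projections onto it, the worst-case sample complexity is of order $\delta^{k-1}/(\log Q)^{k-2}$.

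## 1 Introduction

We want to learn a unit vector $v$ that is known to lie in a closed convex cone $K\subset\mathbb R^n$. Two observation models are treated.

- In the **Single-Index Model** we receive $N$ independent pairs
$$x_i\sim\mathcal N(0,I_n),\qquad y_i\sim \mathsf P(\,\cdot\mid\langle x_i,v\rangle), \tag{1}$$
where $\mathsf P$ is a known channel.
- In the **Spiked Tensor Model** we receive
$$Y=\lambda v^{\otimes k}+G, \tag{2}$$
where $G$ has independent $\mathcal N(0,1)$ entries.

The difficulty of (1) is governed by the *generative exponent* of the channel [8]. For $z\sim\mathcal N(0,1)$ and $y\sim\mathsf P(\cdot\mid z)$, this is the least $k\ge1$ such that $\mathbb E[\mathrm{He}_k(z)\mid y]$ is not almost surely zero, where $\mathrm{He}_k$ is the monic Hermite polynomial. Without a constraint and for $k\geq 2$, about $n^{k/2}$ samples suffice in polynomial time. Statistical-query and low-degree lower bounds match this rate [8].

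The size of the prior is measured by its *statistical dimension* [1],
$$\delta(K)=\mathbb E\|\Pi g\|^2,\qquad g\sim\mathcal N(0,I_n),$$
where $\Pi$ is the Euclidean projection onto $K$. For $k=1$, $O(\delta(K))$ samples and one projection suffice [17], so a cone is as easy as a subspace of dimension $\delta(K)$. If the same principle held for every channel, $\delta(K)^{k/2}$ samples would be enough.

There are two reasons to doubt this. First, the principle fails for the nonconvex cone of $s$-sparse vectors. When $s\ll\sqrt n$, statistical-query algorithms need about $s^k$ samples rather than $s^{k/2}$ [6]. Second, a convex cone of small statistical dimension need not be close to a small subspace. The cone $\{(a_0,a'):\|a'\|_1\le Ra_0\}$ has statistical dimension $O(R^2\log n)$. Yet for large $R$, a subspace that captures a constant fraction of each of its vectors has dimension $\Omega(n)$.

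We settle the question for all cones defined by linear programs, and we determine what can be done with projections alone. Throughout, $k\ge3$, which is the range where the two resulting exponents, $k/2$ and $k-1$, differ.

### 1.1 Problem formulation and main results

A *formulation of size $m$* of the cone $K$ is a representation
$$K=\{Ap:\ p=(p_1,\dots,p_m),\ p_i\in\mathcal C_i,\ Bp=0\}, \tag{3}$$
where $A,B$ are linear maps and each $\mathcal C_i$ is a convex cone of dimension at most three. It is *linear* if every $\mathcal C_i$ is $\mathbb R_+$. By padding we assume $m\ge\max(n,2)$.

Every homogeneous system of linear inequalities, with or without auxiliary variables, gives a linear formulation. Examples include monotonicity on a partial order, convexity on a set of design points, nonnegative combinations of a dictionary, and $\ell_1$ and total-variation cones. Three-dimensional blocks also cover exponential cones, power cones, and second-order cones of any dimension [3].

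**Theorem 1 (Informal).** *Let $K$ have statistical dimension at most $\delta$.*

*A. Given a linear formulation of size $m$, one can recover $v$ in polynomial time, up to sign and to any fixed accuracy, provided that*

- *for the **Single-Index Model**: $N\gtrsim(\delta\log m)^{k/2}$;*
- *for the **Spiked Tensor Model**: $\lambda\gtrsim(\delta\log m)^{k/4}$.*

*B. Given only $Q$ calls to $\Pi$, with $(\log\delta)^2\le Q\le e^{c\delta}$, the number of samples needed in (1) is of order $\delta^{k-1}/(\log Q)^{k-2}$ in the worst case. The lower bound allows unlimited computation and holds for cones with linear formulations of polynomial size.*

Subspaces are among the cones in part A. By the lower bounds of [8], statistical-query and low-degree algorithms therefore cannot improve the exponent $k/2$ uniformly over cones, although particular cones can be easier. To our knowledge, the best previous polynomial-time guarantee for general polyhedral cones with $k\ge3$ was $n^{k/2}$, obtained by ignoring the constraint.

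Part B applies to projected gradient methods with any loss, smoothing or initialization that accesses the prior only through $\Pi$. No such method with polynomially many projections can achieve part A.

## 2 Related work

#### Single-index models and tensor PCA

Dudeja and Hsu [11] learned single-index models by iterating on Hermite moments. Ben Arous, Gheissari and Jagannath [2] showed that online SGD takes about $n^{k-1}$ samples when the first nonzero Hermite coefficient of the link has degree $k\ge3$. Damian, Nichani, Ge and Lee [7] reduced this to $n^{k/2}$ by smoothing the loss. Damian, Pillaud-Vivien, Lee and Bruna [8] introduced the generative exponent and proved the matching bounds quoted above. Model (2) is due to Montanari and Richard [15]. Inside a subspace we use a version of the partial-trace estimator of Hopkins, Schramm, Shi and Steurer [12] and of [8].

For $k\ge3$, work on structured directions has concentrated on sparsity [6, 20], where the coordinate vectors provide natural starting points.

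#### Estimation under a conic prior

Plan, Vershynin and Yudovina [17] handle general constraints when the label is correlated with $\langle x,v\rangle$. For quadratic observations, Deshpande, Montanari and Richard [9] gave evidence that convex cones are tractable priors and proposed projected power iteration. Their analysis and that of Yi and Neykov [21] assume a correlated initialization, as does Soltanolkotabi's analysis of constrained phase retrieval [18]. Montanari and Richard [16] obtained sharp results for the orthant.

Our refinement step is the higher-order form of projected power iteration. The main new ingredient is the construction of its starting points from the formulation of $K$.

## 3 Single-index learning under a conic prior

**Assumption 1.** *The channel has generative exponent $k\ge3$. The learner knows a number $\delta\in[1,n]$ with $\delta\ge\delta(K)$.*

The learner uses the channel through one function. Let $\chi(y)=\mathbb E[\mathrm{He}_k(z)\mid y]$ and $\varphi=\frac12(\operatorname{sign}\chi-\mathbb E\operatorname{sign}\chi)$. Then
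$$|\varphi|\le1,\qquad \mathbb E[\varphi(y)z^j]=0\ \ (0\le j<k),\qquad \kappa:=\mathbb E[\varphi(y)z^k]=\tfrac12\mathbb E|\chi|>0. \tag{4}$$
Constants $c,C,C_1,\dots$ are positive and depend only on $k$ and $\kappa$. We write $\ell=\lceil6+24\log m\rceil$.

The first result is purely geometric.

**Theorem 2 (Structure).** *Let $K$ have a formulation of size $m$. There are a subspace $E$ of dimension at most $32\delta$ and a list $\mathcal L$ of at most $6m+1$ unit vectors such that every unit vector $v\in K$ satisfies*
$$\|P_Ev\|\ge\tfrac12\qquad\text{or}\qquad\max_{u\in\mathcal L}\langle u,v\rangle\ge(96\,\delta\ell)^{-1/4}.$$
*Here $P_E$ is the orthogonal projector onto $E$. For a linear formulation with rational coefficients, $E$ and $\mathcal L$ can be computed in polynomial time.*

**Theorem 3 (Learning).** *Let $K$ have a formulation of size $m$, let Assumption 1 hold, and let $\varepsilon\in(0,1)$. If*
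$$N\ge C\big[(\delta\log m)^{k/2}+\delta/\varepsilon^2\big],$$
*then for every unit vector $v\in K$, Algorithm 1 returns a unit vector $\hat v\in K$ with $|\langle\hat v,v\rangle|\ge1-\varepsilon$, with probability at least $0.9$. The same conclusion holds in model (2) with $\lambda^2$ in place of $N$.*

*Given $(E,\mathcal L)$, the algorithm uses $O(m\log m)$ projections and polynomially many other operations. For a linear formulation with rational coefficients, the entire procedure runs in polynomial time.*

As usual, we count arithmetic on the samples at unit cost and treat eigendecompositions and convex quadratic programs as polynomial-time primitives. For formulations that are not linear, we prove that $(E,\mathcal L)$ exists but make no claim about the time needed to find it. The pair depends only on the prior, so it is needed only once. Formulations with large semidefinite blocks remain open.

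The last result concerns algorithms that see the samples in full but can only query the map $\Pi$.

**Theorem 4 (Projection access).**

*A. Let $K$ be any closed convex cone, let Assumption 1 hold, and let $1\le s\le\delta$. The accuracy and success probability of Theorem 3 can be achieved with $Ce^{3s}\log(2\delta)$ projections and*
$$C\big[\delta^{k-1}/s^{k-2}+\delta/\varepsilon^2\big]$$
*samples.*

*B. Fix a channel of generative exponent $k\ge 3$ with labels $\pm1$ and $\mathsf P(1\mid z)\in[\frac14,\frac34]$. Let $C\le s\le c\delta$ and $n\ge\delta^{2k}$. Consider any randomized algorithm that returns a unit vector $\hat v$ using at most $e^s/100$ projections and*
$$N\le c\,\delta^{k-1}/s^{k-2}$$
*samples. There are a cone $K\subset\mathbb R^n$ with $\delta(K)\le\delta$ and a linear formulation of size $\mathrm{poly}(n)$, and a unit vector $v\in K$, for which*
$$\mathbb P\big(|\langle\hat v,v\rangle|>0.1\big)\le0.1.$$

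Channels as in part B exist for every $k$. Take $\mathsf P(1\mid z)=(1+f(z))/2$, where $f$ is a small multiple of $e^{z^2/2}\frac{d^k}{dz^k}e^{-z^2}$.

### 3.1 Outline of the proofs and techniques

Projection onto a convex cone never decreases the inner product with a vector of the cone, and it shrinks Gaussian noise to norm about $\sqrt\delta$. As a result, one projected power step doubles an overlap $q\geq\delta^{-1/2}$ using about $\delta q^{4-2k}$ samples. A random start has $q\approx\delta^{-1/2}$, which costs $\delta^{k-1}$ samples. To reach $\delta^{k/2}$ we need $q\approx\delta^{-1/4}$.

For the orthant, such a start comes from the inequality $\|v\|_2^2\le\|v\|_1\|v\|_\infty$: either the normalized all-ones vector or a coordinate vector has overlap $n^{-1/4}$ with $v$. Theorem 2 supplies an analogue for every cone of the form (3).

To prove it, we try to approximate a Gaussian vector $g$ by a point $Ap\in K$ in which $p$ is an affine function of $g$. This is a linear decision rule under chance constraints, in the sense of Charnes and Cooper [5]. No such rule can do appreciably better than $\Pi g$, so the value of the best one is at most $\delta+1$. Convex duality turns this bound into a decomposition of every $v\in K$. One part is essentially low-dimensional. The other is a sum of $m$ terms whose total length is bounded by a single linear function of $v$.

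For the lower bound we add a hidden ray to a nearly circular cone. A related construction, a ball with a hidden spike, appears in oracle lower bounds for the diameter of a convex body [4]. Our learner also has samples, so we must bound how much they help it aim a query at the ray. If the ray has overlap $\eta$ with the axis, the samples move its posterior mean by only about $\sqrt N\eta^{k-1}$ prior standard deviations. This produces the exponent $k-1$.

## 4 A projected power method

For a unit vector $u$ and a batch $I$ of samples, let
$$T_I(u)=|I|^{-1/2}\sum_{i\in I}\varphi(y_i)\langle u,x_i\rangle^{k-1}x_i.$$
Write $k=2a+b$ with $b\in\{1,2\}$, so that $a\ge1$. With $D=\dim E$ and $\bar x_i=P_Ex_i$, let
$$Z_i=\varphi(y_i)\left(\frac{\|\bar x_i\|^2-D}{\sqrt D}\right)^{a}\bar x_i^{\otimes b}.$$
This is a vector in $E$ when $b=1$ and a symmetric operator on $E$ when $b=2$.

**Algorithm 1**

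**Input:** disjoint batches of samples, the function $\varphi$, the projection $\Pi$, and $(E,\mathcal L)$.

1. If $D\ge1$, average $Z_i$ over one batch. Let $u_E$ be the normalized average if $b=1$, and its top eigenvector if $b=2$. Add $\pm u_E$ to $\mathcal L$.
2. For each $u\in\mathcal L$ and for $j=0,\dots,J-1$, replace $u$ by $\Pi T_{I_j}(u)/\|\Pi T_{I_j}(u)\|$.
3. On a new batch, estimate $\mathbb E[\varphi(y)\langle u,x\rangle^k]$ by median of means for each resulting $u$. Keep the $u$ with the largest estimate.
4. On a last batch $I$, compute $\Pi T_I(u)$ and $\Pi(-T_I(u))$. Return the longer one, normalized.

All starting points share the batches $I_j$. A zero vector is normalized arbitrarily. The value of $J$ and the batch sizes are given in Appendix B.

## A Geometry of cones with small formulations

### A.1 Notation and preliminaries

We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix, and $g$ for a standard Gaussian vector in $\mathbb R^n$.

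The projection $\Pi x$ is the unique point of $K$ for which $x-\Pi x$ is orthogonal to $\Pi x$ and has nonpositive inner product with all of $K$. Hence
$$\langle\Pi x,w\rangle\ge\langle x,w\rangle\quad\text{for all }w\in K, \tag{5}$$
$$\|\Pi x\|=\max_{w\in K,\ \|w\|\le1}\langle x,w\rangle,\qquad \|\Pi x\|^2=\max_{w\in K}\big(2\langle x,w\rangle-\|w\|^2\big). \tag{6}$$
In particular, $x\mapsto\|\Pi x\|$ is subadditive and at most $\|x\|$.

We use the following approximation of the second-order cone, due to [3], in the rational form of [13]. For each $d$ one can construct in polynomial time a cone $\mathcal P_d\subset\mathbb R\times\mathbb R^d$ with a rational linear formulation such that
$$\{(t,h):\|h\|\le t\}\subset\mathcal P_d\subset\{(t,h):\|h\|\le2t\}. \tag{7}$$

### A.2 A decomposition of the cone

Call $p$ *feasible* if it satisfies the constraints in (3).

**Lemma 1.** *There are $S\in\mathbb R^{n\times n}$, $r\in\mathbb R^n$ and linear maps $H_i$ into $\mathbb R^n$ of rank at most three such that*
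$$\|S\|_F^2+\|r\|^2/\ell\le\delta+1, \tag{8}$$
*and such that every feasible $p$, with $v=Ap$, satisfies*
$$v=Sv+\sum_iH_ip_i,\qquad\sum_i\|H_ip_i\|\le2\langle r,v\rangle. \tag{9}$$
*For a rational linear formulation they can be computed in polynomial time.*

*Proof.* Replace each $\mathcal C_i$ by the image of the feasible set under $p\mapsto p_i$, and restrict the $i$-th block to the span of this image. The feasible set is unchanged. A point $p^\circ$ in its relative interior now has $p_i^\circ\in\operatorname{int}\mathcal C_i$ for all $i$, because linear maps carry relative interiors onto relative interiors.

**An auxiliary program.** Let $O=(O_1,\dots,O_m)$, where $O_i$ maps $\mathbb R^n$ linearly to the $i$-th block. Define the convex cones
$$\mathcal D_i=\{(p_i,O_i):\ p_i+O_i\omega\in\mathcal C_i\text{ whenever }\|\omega\|\le1\}.$$
Consider maximizing the concave function
$$\Phi(p,O)=2\operatorname{tr}(AO)-\|AO\|_F^2-\ell\|Ap\|^2$$
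subject to $Bp=0$, $BO=0$ and $(p_i,O_i)\in\mathcal D_i$ for all $i$.

**Its value is at most $\delta+1$.** Fix a pair satisfying the constraints and put $w=A(\sqrt\ell\,p+Og)$. Then
$$\mathbb E\big[2\langle g,w\rangle-\|w\|^2\big]=\Phi(p,O).$$
Let $R_i$ be the projector onto the row space of $O_i$, which has dimension at most three. Let $\mathcal G$ be the event that $\|R_ig\|\le\sqrt\ell$ for all $i$. Since $\sqrt\ell\ge\sqrt3+\sqrt{12\log m}$, Gaussian concentration and a union bound give $\mathbb P(\mathcal G^c)\le m^{-5}$.

On $\mathcal G$ we have $\sqrt\ell\,p_i+O_ig=\sqrt\ell\,(p_i+O_iR_ig/\sqrt\ell)\in\mathcal C_i$. Thus $w\in K$, and (6) gives $2\langle g,w\rangle-\|w\|^2\le\|\Pi g\|^2$. Outside $\mathcal G$ the same expression is at most $\|g\|^2$. Using $\mathbb E\|g\|^4\le3n^2\le3m^2$,
$$\Phi(p,O)\le\delta+\sqrt{3m^2\cdot m^{-5}}\le\delta+1.$$

**Duality.** The pair $(p^\circ,0)$ satisfies the linear equations and is interior to every $\mathcal D_i$. By Slater's theorem there are multipliers $t=(t_i)$, $H=(H_i)$, $\nu$ and $\Lambda$ such that
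$$\langle t_i,p_i\rangle\ge\operatorname{tr}(H_iO_i)\quad\text{for all }(p_i,O_i)\in\mathcal D_i, \tag{10}$$
and such that, for all $p$ and $O$ without constraint,
$$2\operatorname{tr}\big((A-H-\Lambda B)O\big)-\|AO\|_F^2+2\langle t-B^\top\nu,p\rangle-\ell\|Ap\|^2\le\delta+1.$$
The left side can be bounded above only if $A-H-\Lambda B$ vanishes on $\ker A$ and $t-B^\top\nu$ is orthogonal to $\ker A$. We may therefore write
$$A=SA+H+\Lambda B,\qquad t=A^\top r+B^\top\nu, \tag{11}$$
with $r$ and the rows of $S$ in the range of $A$. Choosing $O$ and $p$ with $AO=S^\top$ and $Ap=r/\ell$ gives (8).

For $p_i\in\mathcal C_i$ and a unit vector $\omega$, the pair $(p_i,p_i\omega^\top)$ lies in $\mathcal D_i$. Substituting it into (10) and maximizing over $\omega$ gives
$$\|H_ip_i\|\le\langle t_i,p_i\rangle. \tag{12}$$
Now let $p$ be feasible and $v=Ap$. The first equation of (11) gives the identity in (9). The second, together with (12), gives $\sum_i\|H_ip_i\|\le\langle t,p\rangle=\langle r,v\rangle$. This proves (9), with a factor of two to spare.

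**Computation.** For a linear formulation, the initial replacement simply deletes the coordinates that vanish on the feasible set, and these are found by linear programming. Each remaining $H_i$ is a vector, and (12) reads $\|H_i\|\le t_i$.

Minimize $\|S\|_F^2+\|r\|^2/\ell$ over all the variables in (11), subject to (11) and $(t_i,H_i)\in\mathcal P_n$ for all $i$. This is a rational convex quadratic program of polynomial size, so it can be solved exactly in polynomial time [14]. By (7) it admits the solution found above, so its value is at most $\delta+1$. Every solution has $\|H_i\|\le2t_i$, which gives (9). ∎

### A.3 Proof of Theorem 2

Take $S,r,H_i$ from Lemma 1. Since $\delta\ge1$, we have $\|S\|_F^2\le2\delta$ and $\|r\|^2\le2\delta\ell$.

Let $E$ be the span of the left singular vectors of $S$ with singular value above $1/4$. Then $\dim E\le32\delta$, and $P=I-P_E$ satisfies $\|PS\|\le1/4$. Let $V_i$ be the range of $PH_i$. The list $\mathcal L$ consists of an orthonormal basis of each $V_i$, the negatives of these vectors, and $r/\|r\|$ if $r\ne0$.

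Let $v=Ap\in K$ be a unit vector with $\|P_Ev\|<1/2$. Let $q$ be the largest of zero and the numbers $\langle u,v\rangle$, $u\in\mathcal L$. The projection of $v$ onto each $V_i$ has norm at most $\sqrt3\,q$. By (9),
$$\frac34\le\langle v,Pv\rangle=\langle v,PSv\rangle+\sum_i\langle v,PH_ip_i\rangle\le\frac14+2\sqrt3\,q\,\langle r,v\rangle\le\frac14+2\sqrt3\,\|r\|\,q^2.$$
Hence $q^4\ge1/(48\|r\|^2)\ge1/(96\delta\ell)$. ∎

## B Proofs for the single-index and spiked tensor models

Let $\psi$ be a polynomial on $\mathbb R^n$ of degree at most $k$, and let $\psi_k$ be its homogeneous part of degree $k$. Then
$$\mathbb E[\varphi(y)\psi(x)]=\kappa\,\psi_k(v). \tag{13}$$
To see this, write $x=zv+x^\perp$, where $x^\perp$ is independent of $(z,y)$. For fixed $x^\perp$, the coefficient of $z^k$ in $\psi(zv+x^\perp)$ is $\psi_k(v)$, so (4) applies.

### B.1 From a weak overlap to an accurate estimate

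**Lemma 2.** *For a fixed unit vector $u$, we have $T_I(u)=\tau v+\xi$, where*
$$\tau=\kappa\sqrt{|I|}\,\langle u,v\rangle^{k-1},\qquad\mathbb E\langle\xi,v\rangle^2\le C,\qquad\mathbb E\|\Pi(\pm\xi)\|^2\le C\delta.$$

*Proof.* By (13), $\mathbb ET_I(u)=\tau v$. Let $R$ be the projector onto $\operatorname{span}(u,v)$. Then $R\xi$ is a normalized sum of independent centered vectors, so
$$\mathbb E\|R\xi\|^2\le\mathbb E\big[\langle u,x\rangle^{2k-2}\|Rx\|^2\big]\le C.$$
The vectors $(I-R)x_i$ are independent of the pairs $(Rx_i,y_i)$. Conditionally on these pairs, $(I-R)\xi$ has the law of $\sigma(I-R)g$, where
$$\sigma^2=|I|^{-1}\sum_{i\in I}\varphi(y_i)^2\langle u,x_i\rangle^{2k-2},\qquad\mathbb E\sigma^2\le C.$$
Subadditivity gives $\mathbb E\|\Pi((I-R)g)\|^2\le2\delta+4$. Applying it once more to $\pm\xi=\pm R\xi\pm(I-R)\xi$ finishes the proof. ∎

**Lemma 3.** *Let $q\in(0,1/4]$. Suppose that a fixed list of $M$ unit vectors contains one with $\langle u,v\rangle\ge q$. With probability at least $0.97$, steps 2–4 return $\hat v$ with $|\langle\hat v,v\rangle|\ge1-\varepsilon$. They use $O(M\log(1/q))$ projections and at most*
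$$C\big[(\delta+q^{-2})\,q^{4-2k}+\log(2M)+\delta/\varepsilon^2\big]$$
*samples.*

*Proof.* **Step 2.** Let $q_j=2^jq$, and let $J$ be the first index with $q_J>1/4$. For $j<J$ take
$$|I_j|=\big\lceil C_12^j(\delta+q^{-2})\,q_j^{4-2k}\big\rceil.$$
Since $k\ge3$, these sizes decrease geometrically, and their sum is at most $C(\delta+q^{-2})q^{4-2k}$.

Follow the good starting point, and suppose that $\langle u,v\rangle\ge q_j$ before round $j$. The batch $I_j$ is independent of $u$, so Lemma 2 applies with $\tau>0$ and
$$\tau^2\ge\kappa^2C_12^j(\delta q_j^2+1).$$
For $C_1$ large, Markov's inequality gives
$$|\langle\xi,v\rangle|\le\tau/4,\qquad\|\Pi\xi\|\le\tau/(8q_j)$$
except with probability $2^{-j}/200$. By (5) and subadditivity, the next overlap is
$$\frac{\langle\Pi(\tau v+\xi),v\rangle}{\|\Pi(\tau v+\xi)\|}\ge\frac{3\tau/4}{\tau+\tau/(8q_j)}=\frac{6q_j}{8q_j+1}\ge2q_j.$$
With probability $0.99$, some vector therefore ends step 2 with overlap at least $1/4$.

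**Step 3.** By (13), the variable $\varphi(y)\langle u,x\rangle^k$ has mean $\kappa\langle u,v\rangle^k$, and its variance is at most $C$. Median of means on $C\log(2M)$ samples estimates all $M$ means to within $\kappa4^{-k-1}$, with probability $0.99$. The selected vector then has $\langle u,v\rangle^k\ge4^{-k}/2$, so $|\langle u,v\rangle|\ge1/8$.

**Step 4.** Take $|I|=\lceil C\delta/\varepsilon^2\rceil$ and write $T=T_I(u)=\tau v+\xi$. Then $|\tau|\ge\kappa8^{1-k}\sqrt{|I|}$. Let $\Delta=\max(\|\Pi\xi\|,\|\Pi(-\xi)\|)$. By Lemma 2, $2\Delta\le\varepsilon|\tau|$ with probability $0.99$.

By (6), $\hat v$ maximizes $|\langle w,T\rangle|$ over unit vectors $w\in K$, and $|\langle w,\xi\rangle|\le\Delta$ for all such $w$. Therefore
$$|\tau|-\Delta\le|\langle v,T\rangle|\le|\langle\hat v,T\rangle|\le|\tau|\,|\langle\hat v,v\rangle|+\Delta,$$
which gives $|\langle\hat v,v\rangle|\ge1-\varepsilon$. ∎

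### B.2 The subspace estimate

**Lemma 4.** *Suppose that $\|P_Ev\|\ge1/2$ and that step 1 uses $N_0=\lceil C_2D^{k/2}\log(2D)\rceil$ samples. With probability at least $0.99$,*
$$|\langle u_E,v\rangle|\ge D^{-1/4}/16.$$

*Proof.* Put $\bar v=P_Ev$, and let $\bar Z$ be the average of the $Z_i$. By (13),
$$\mathbb EZ_i=\mu\,\bar v^{\otimes b},\qquad\mu=\kappa\|\bar v\|^{2a}D^{-a/2}\ge cD^{-a/2}.$$
Let $W=\bar Z-\mathbb E\bar Z$. Each moment of $(\|\bar x_i\|^2-D)/\sqrt D$ is bounded uniformly in $D$, and the moment bounds below follow from this and the Cauchy–Schwarz inequality.

**Odd $k$.** Here $k/2=a+1/2$. We have $\mathbb E\langle W,v\rangle^2\le C/N_0$ and $\mathbb E\|W\|^2\le CD/N_0$. For $C_2$ large, with probability $0.99$ we get $|\langle W,v\rangle|\le\mu/8$ and $\|W\|\le\mu D^{1/4}$. Then $\langle\bar Z,v\rangle\ge\mu/8$ and $\|\bar Z\|\le2\mu D^{1/4}$, as required.

**Even $k$.** Here $k/2=a+1$. Independent centered symmetric $D\times D$ matrices $X_i$ satisfy [19]
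$$\Big(\mathbb E\big\|\textstyle\sum_iX_i\big\|^2\Big)^{1/2}\le C\sqrt{\log(2D)\,\big\|\textstyle\sum_i\mathbb EX_i^2\big\|}+C\log(2D)\Big(\mathbb E\max_i\|X_i\|^2\Big)^{1/2}.$$
For $X_i=Z_i-\mathbb EZ_i$ we have $\|\mathbb EX_i^2\|\le CD$ and $\mathbb E\|X_i\|^8\le CD^8$. Hence
$$(\mathbb E\|W\|^2)^{1/2}\le C\sqrt{D\log(2D)/N_0}+CD\log(2D)\,N_0^{-7/8}\le C\,C_2^{-1/2}D^{-a/2},$$
where the last step uses $a\ge1$. For $C_2$ large, $\|W\|\le\mu/16$ with probability $0.99$. The top eigenvector then satisfies $\mu\langle u_E,v\rangle^2\ge\mu\|\bar v\|^2-2\|W\|\ge\mu/8$. ∎

### B.3 Proof of Theorem 3

**Single-Index Model.** Put $q=(96\delta\ell)^{-1/4}/16$. By Theorem 2 and Lemma 4, with probability $0.99$ the list after step 1 contains a vector with overlap at least $q$. It has at most $6m+3$ entries and is independent of the later batches, so Lemma 3 applies. The total failure probability is at most $0.04$.

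Since $D\le\min(32\delta,m)$, step 1 uses at most $C\delta^{k/2}\ell$ samples. Also,
$$(\delta+q^{-2})\,q^{4-2k}\le C\,\delta\ell\,(\delta\ell)^{(k-2)/2}=C(\delta\ell)^{k/2}.$$
This gives the sample bound. The number of projections is $O(m\log m)$ because $\delta\le m$. For a linear formulation, each projection is a convex quadratic program.

**Spiked Tensor Model.** Let $N$ be the sample size above for $\kappa=1$, and assume $\lambda^2\ge N$. Draw $N-1$ independent standard Gaussian tensors, and mix them with $Y$ by an orthogonal $N\times N$ matrix whose first column is constant and positive. This gives independent tensors $Y_i=\kappa'v^{\otimes k}+G_i$ with $\kappa'=\lambda/\sqrt N\ge1$.

In steps 2–4, use the contractions of $Y_i$ with $u^{\otimes(k-1)}$ and $u^{\otimes k}$. In step 1, use its contraction with $(P_E/\sqrt D)^{\otimes a}$, restricted to $E$ and symmetrized when $b=2$. The means are as before, with $\kappa'$ in place of $\kappa$. Each contracting tensor has Frobenius norm one, so before symmetrization the fluctuations are standard Gaussian. They satisfy all the moment bounds used in Lemmas 2–4, and those proofs apply unchanged. ∎

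## C Proofs for projection access

### C.1 Proof of Theorem 4.A

Write $g=\gamma v+g^\perp$, with $\gamma$ and $g^\perp$ independent. We have $\mathbb P(\gamma\ge\sqrt s)\ge e^{-3s}$. Also $\mathbb E\|\Pi g^\perp\|^2\le2\delta+2\le4\delta$, so $\|\Pi g^\perp\|\le3\sqrt\delta$ with probability at least $1/2$. When both events hold, (5) and subadditivity give
$$\frac{\langle\Pi g,v\rangle}{\|\Pi g\|}\ge\frac{\gamma}{\gamma+3\sqrt\delta}\ge\frac14\sqrt{s/\delta}.$$
A list of $\lceil10e^{3s}\rceil$ independent normalized projections therefore contains such a vector with probability at least $0.99$. Apply Lemma 3 with $q=\frac14\sqrt{s/\delta}$. That lemma does not use a formulation of $K$. ∎

### C.2 Proof of Theorem 4.B

**The cones.** Write $\mathbb R^n=\mathbb Re\oplus\mathbb R^d$ with $d=n-1$, and $x=(x_0,x_\perp)$. Set
$$\theta=\tfrac14\sqrt{\delta/d},\qquad\eta=4C_3\sqrt{s/\delta},\qquad\bar\eta=\sqrt{1-\eta^2},$$
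where $C_3$ is an absolute constant fixed in Lemma 5. The constants in the theorem are chosen afterwards, so that $\eta\le1/20$ and both $s$ and $\delta$ are large.

By rescaling (7), there is a cone $K_0$ with a linear formulation of polynomial size such that
$$\{\|x_\perp\|\le\theta x_0\}\subset K_0\subset\{\|x_\perp\|\le2\theta x_0\}.$$
For a unit vector $w\in\mathbb R^d$, let
$$v_w=\eta e+\bar\eta w,\qquad K_w=K_0+\mathbb R_+v_w.$$
The formulation of $K_w$ has one more variable than that of $K_0$.

Suppose that $x=x'+tv_w$ has norm at most one, with $x'\in K_0$ and $t\ge0$. Then $x_0'\le x_0\le1$, so $x$ is within $2\theta$ of the plane spanned by $e$ and $w$. By (6),
$$\delta(K_w)\le4+8\theta^2d=4+\delta/2\le\delta.$$

From now on $w$ is uniform on the sphere and the samples are generated from $v_w$.

**Lemma 5.** *Let $b_1,\dots,b_M\in\mathbb R^d$ have norm at most one, with $M\le1+e^s/100$. Suppose they are functions of the samples and of independent randomness. With probability at least $0.9$,*
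$$\max_j|\langle b_j,w\rangle|\le C_3\sqrt{s/d}=\eta\theta.$$

*Proof.* Let $X\in\mathbb R^{N\times d}$ have rows $(x_i)_\perp$, let $h_i=(x_i)_0$, and let $\zeta=Xw$. The labels depend on $w$ only through $\zeta$. Let $w'$ be the normalized projection of $w$ onto $\ker X$. Given $X$, it is uniform on the unit sphere of $\ker X$ and independent of $\zeta$. With $X^+$ the pseudoinverse,
$$|\langle b_j,w\rangle|\le|\langle(X^+)^\top b_j,\zeta\rangle|+|\langle b_j,w'\rangle|. \tag{14}$$

*Replacing $\zeta$ by a standard Gaussian.* Given $X$, the vector $\zeta$ is distributed as $(XX^\top/d)^{1/2}$ times the first $N$ coordinates of a uniform vector of norm $\sqrt d$. For $N\le d-4$, those coordinates are within total variation distance $2(N+3)/(d-N-3)$ of $\mathcal N(0,I_N)$ [10].

By Pinsker's inequality, $\mathcal N(0,\Sigma)$ is within $C\|\Sigma-I\|_F$ of $\mathcal N(0,I)$. Moreover,
$$\mathbb E\|XX^\top/d-I\|_F^2=N(N+1)/d\le C/\delta^2.$$
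At a total cost of $0.01$ in probability, we may therefore bound the right side of (14) in a modified model. In that model $\zeta\sim\mathcal N(0,I_N)$ is independent of $(X,h,w')$, and the labels are generated from $(h,\zeta)$ as before. The last display also shows that $\|X^+\|\le2/\sqrt d$ with probability $0.99$.

*The posterior of $\zeta$.* Write $\mathsf P(1\mid z)=(1+f(z))/2$, so that $|f|\le1/2$. Given the samples, the $\zeta_i$ are independent. The density of $\zeta_i$ with respect to $\mathcal N(0,1)$ is proportional to $1+y_if(\eta h_i+\bar\eta\zeta_i)$, and hence is at most three. If $\mu_i$ is its conditional mean, then $\zeta_i-\mu_i$ is sub-Gaussian with an absolute constant, and
$$|\mu_i|\le2|F(h_i)|,\qquad F(h)=\mathbb E_{\gamma\sim\mathcal N(0,1)}\big[\gamma f(\eta h+\bar\eta\gamma)\big].$$

Expand $f=\sum_jf_j\mathsf h_j$ in orthonormal Hermite polynomials. Since the generative exponent is $k$, we have $f_j=0$ for $1\le j<k$. The addition formula for Hermite polynomials gives
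$$F=\bar\eta\sum_{j\ge k}f_j\sqrt j\,\eta^{j-1}\mathsf h_{j-1},\qquad\mathbb EF(h_i)^2\le\tfrac14k\eta^{2k-2}.$$
Thus
$$\mathbb E\|\mu\|^2\le Nk\eta^{2k-2}\le c\,k(4C_3)^{2k-2}s.$$
For $c$ small, $\|\mu\|\le\sqrt s$ with probability $0.99$.

*Tail bounds.* Condition on the independent randomness and on samples for which $\|\mu\|\le\sqrt s$ and $\|X^+\|\le2/\sqrt d$. The vectors $b_j$ are now fixed. The sub-Gaussian tail bound gives, with an absolute constant $C_4$,
$$\mathbb P\Big(|\langle(X^+)^\top b_j,\zeta\rangle|>C_4\sqrt{s/d}\Big)\le2e^{-s}.$$
Concentration on the sphere of $\ker X$, a space of dimension at least $d/2$, gives
$$\mathbb P\Big(|\langle b_j,w'\rangle|>2\sqrt{s/d}\Big)\le2e^{-s}.$$
Take $C_3=C_4+2$. The total failure probability is at most $0.03+4Me^{-s}\le0.1$. ∎

**The queries miss the ray.** For a query $x$, let $\rho=x-\Pi_{K_0}x$. This residual has nonpositive inner product with all of $K_0$, so $\rho_0\le-\theta\|\rho_\perp\|$. Consequently,
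$$\langle\rho,v_w\rangle\le-\eta\theta\|\rho_\perp\|+|\langle\rho_\perp,w\rangle|.$$
If $|\langle\rho_\perp,w\rangle|\le\eta\theta\|\rho_\perp\|$, then $\rho$ has nonpositive inner product with all of $K_w$. It is also orthogonal to $\Pi_{K_0}x\in K_w$. By the characterization of the projection in Section A.1, $\Pi_{K_w}x=\Pi_{K_0}x$.

Now run the algorithm on the actual samples, but answer its queries with $\Pi_{K_0}$. This run depends only on the samples and the algorithm's randomness. Apply Lemma 5 to the normalized vectors $\rho_\perp$ of its queries, omitting any that are zero, and to the component $\hat v_\perp$ of its output.

With probability at least $0.9$, all the answers agree with $\Pi_{K_w}$. By induction on the queries, the run is then identical to the one with the true oracle. On the same event,
$$|\langle\hat v,v_w\rangle|\le\eta+\eta\theta\le0.1.$$
This probability bound holds on average over $w$, so it holds for at least one fixed $w$. ∎
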